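\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\LP}{{\sf LP}}
\newcommand{\OPT}{{\sf OPT}}
\newcommand{\AL}{{\sf SIEVE}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Barrier Message-passing Matches the LP Relaxation in Polynomial
Time on Every Fixed Tractable Family of MAP Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which MAP estimation problems can be solved exactly, in
polynomial time, by convergent message-passing. Our algorithm performs
gradient steps on the dual of the LP relaxation, smoothed by a
logarithmic barrier whose weight is repeatedly halved. In addition, each
factor discards the configurations lying above the first wide gap in its
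own list of slacks. All updates are local; three global scalar tests
control the schedule.

Fix any finite family of cost functions, with hard constraints allowed,
for which MAP estimation is not NP-hard, and restrict the labels to the
core of the family. We show that on every instance the algorithm returns
a number between the LP value and the optimum plus $\delta$. It takes
$N^{c}\log(2W/\delta)$ rounds, where $N$ is the size of the instance and
$W$ is the largest finite cost. The exponent $c$ is large, but depends
only on the family. In particular, for every fixed family of finite
rational costs, either MAP estimation is NP-hard or repeated runs of the
algorithm find a MAP assignment in polynomial time.

The proof rests on a decomposition of the functions on a finite algebra
with an idempotent cyclic operation. It implies that, on the supports the
algorithm maintains, the marginal consistency equations are polynomially
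well conditioned. We also exhibit a tractable family of finite costs on
which dual coordinate ascent without smoothing can be trapped at a
suboptimal point.
\end{abstract}

\section{Introduction}

In MAP estimation we choose a label for each of a set of variables so as
to minimize a sum of local costs. The standard relaxation of this problem
is a linear program (LP) over locally consistent marginals. For large
instances this LP is usually attacked by message-passing, which stores
only a few numbers on each edge of the factor graph. In this paper we ask
whether such algorithms lose any of the polynomial-time power of the LP.

The question comes from the work of Sanghavi, Shah and Willsky
\cite{SSW} on the max-weight independent set (MWIS) problem. They showed
that max-product can fail even when the LP is tight. They then replaced
it by descent on the dual LP with a logarithmic barrier, and proved this
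correct on bipartite graphs with a unique optimum. The constants in their
convergence bound depend on the instance in an unspecified way. They
ended by asking how powerful their method is on general discrete
estimation problems.

Two kinds of guarantee are now available for convergent message-passing.
Methods without smoothing, such as max-sum diffusion, TRW-S and MPLP
\cite{Wer,Kol,GJ}, aim at a local optimum of the dual; see \cite{VW} for
their convergence. Such points are globally optimal for binary pairwise
models and for costs that are submodular on a chain \cite{KW,Wer,VAC},
and for few other known classes \cite{DW}. Methods with smoothing always
approach the LP optimum, but their bounds are polynomial in $W/\delta$
\cite{MJG,LPBJ}, and hence exponential in the length of the input.
Removing this dependence for all models would amount to solving general
linear programs \cite{PW}.

Meanwhile, the families of costs for which MAP estimation is not NP-hard
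have been characterized \cite{TZ,KO,KKR}. They include submodular
functions on arbitrary lattices, $k$-submodular functions and many
others. When the costs are finite, all of them are solved by the LP
\cite{TZ,KTZ}. This gives a natural benchmark for message-passing.

\subsection{Our contributions}

Section \ref{sec:prelim} defines the problem and collects the facts we
need about tractable families. In Section \ref{sec:stuck} we show that
coordinate ascent without smoothing is not reliable on these families: it
can be trapped on a sum of $3$-submodular functions.

In Section \ref{sec:algo} we present our algorithm, \AL, and our main
result. For every fixed family that is not NP-hard, with labels
restricted to its core, \AL{} matches the LP bound on every instance.
The number of rounds is polynomial in the size of the instance and
logarithmic in $W/\delta$.

Section \ref{sec:repair} contains the main tool. We show that if the
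supports of the beliefs are closed under an idempotent cyclic operation,
then a local change of basis turns the consistency equations into
equalities between pairs of vectors. In Section \ref{sec:proof} we prove
that the supports kept by \AL{} are always closed in this sense, although
the algorithm never uses the operation. Section \ref{sec:exact} draws the
consequences for exact MAP estimation, and returns to the MWIS problem.

Several ingredients are borrowed. The barrier is that of \cite{SSW}.
Scaling, and discarding variables of large reduced cost, are classical
\cite{Tar}. Cole, Hertrich, Tao and V\'egh \cite{CHTV} combine such
variable fixing with a first-order method, in time polynomial in the
circuit imbalance of the constraint matrix. That quantity can be
exponential here, even for Horn clauses. Distributed algorithms of a
different kind, based on color refinement, are studied in \cite{BD,BB}.
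The last step in the proof of Theorem \ref{thm:split} is inspired by the
way idempotent identities restrict homotopy groups \cite{Tay}.

\section{MAP Estimation, and its LP Relaxation}\label{sec:prelim}

Let $D$ be a finite set of labels. A {\em family} $\Gamma$ is a finite
set of functions $f:D^k\to{\mathbb Q}\cup\{\infty\}$, of arity at most
$r$. We write $\dom f$ for the set where $f$ is finite, and assume it is
nonempty. An {\em instance} consists of a set $V$ of variables and a
collection of factors. Each factor $a$ has a list of distinct variables,
and a cost $\theta_a$ which is a positive rational multiple of a member
of $\Gamma$. Every variable belongs to some factor. We wish to find
\[
\OPT=\min_{x\in D^V}E(x),\qquad E(x)=\sum_a\theta_a(x_a).
\]
After shifting and scaling, we may assume that all finite costs lie in
$\{0,1,\ldots,W\}$, with $W\ge1$. Finite-valued families correspond to
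the strictly positive distributions considered in \cite{SSW}.

Let $\mu=(\mu_a)$ be a collection of distributions, or signed measures of
total mass one, with $\mu_a$ supported on $\dom\theta_a$. Denote by
$\mu_{av}$ the marginal of $\mu_a$ at $v$, and by $\mu_v$ the average of
$\mu_{av}$ over the factors containing $v$. The {\em disagreement} of
$\mu$ is the vector $\rho(\mu)$ with blocks
\[
\rho_{av}(\mu)=\mu_v-\mu_{av}.
\]
We call $\mu$ {\em consistent} if $\rho(\mu)=0$, and an {\em LP solution}
if it is also nonnegative. The value \LP{} is the least cost
$\sum_a\ip{\theta_a}{\mu_a}$ of an LP solution, or $\infty$ if there is
none. The LP is {\em exact for $\Gamma$} if $\LP=\OPT$ on every instance.
Unmarked norms are Euclidean.

The dual variables, or {\em messages}, are vectors
$\lambda_{av}\in\R^D$ with $\sum_{a\ni v}\lambda_{av}=0$ for each $v$.
They define the costs
\[
\theta^\lambda_a(y)=\theta_a(y)-\sum_{v\in a}\lambda_{av}(y_v).
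\]
Replacing $\theta$ by $\theta^\lambda$ changes neither $E$ nor the cost
of a consistent $\mu$. Hence $\sum_a\min\theta_a^\lambda$ is a lower
bound on \LP.

\subsection*{Properties of tractable families}

An operation $\psi:D^p\to D$ acts on tuples coordinatewise. It is {\em
idempotent} if $\psi(s,\ldots,s)=s$ for all $s$. It is {\em cyclic} if it
is invariant under cyclic shifts of its arguments, and {\em symmetric} if
it is invariant under all permutations of them. A {\em fractional
polymorphism} of $\Gamma$ is a distribution $\omega$ on $p$-ary
operations such that
\begin{equation}\label{eq:fpol}
\sum_\psi\omega(\psi)\,f(\psi(y^1,\ldots,y^p))\le\frac1p\sum_{j=1}^p f(y^j)
\end{equation}
for all $f\in\Gamma$ and $y^1,\ldots,y^p\in\dom f$, the sum being over
the support of $\omega$. We call $\Gamma$ {\em admissible} if it has a
fractional polymorphism of some arity $p\ge2$ whose support consists of
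idempotent operations, at least one of them cyclic.

\begin{lemma}[\cite{KO}, building on \cite{BK}; see also \cite{KKR}]
\label{lem:core}
Every family $\Gamma$ has a set of labels $D'\subseteq D$, called a core,
with the following properties.
\begin{enumerate}
\item Restricting all variables to $D'$ does not change \OPT{} for any
instance.
\item Every unary fractional polymorphism of the restricted family is
supported on permutations.
\item Either MAP estimation for $\Gamma$ is NP-hard, or the restricted
family is admissible.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{KTZ,TZ}]\label{lem:exact}
The LP is exact for $\Gamma$ if and only if $\Gamma$ has, for every
$p\ge2$, a $p$-ary fractional polymorphism supported on symmetric
operations. If $\Gamma$ is finite-valued, then either the LP is exact for
$\Gamma$ or MAP estimation for $\Gamma$ is NP-hard.
\end{lemma}

\section{Fixed Points of Dual Coordinate Ascent}\label{sec:stuck}

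Call $\lambda$ {\em arc consistent} if there are nonempty sets
$S_v\subseteq D$ with the following property: for every factor $a$, the
minimizers of $\theta_a^\lambda$ that lie in $\prod_{v\in a}S_v$ project
onto each $S_v$. This is the standard notion of a local optimum for
methods without smoothing \cite{Wer,VAC}.

No sequence of monotone single-variable updates improves such a point.
Indeed, add vectors $d_a$ with $\sum_a d_a=0$ to the messages at $v$. For
each $s\in S_v$, the minimum of factor $a$ rises by at most $-d_a(s)$, so
the bound does not rise. If it does not fall, then equality holds for
every $a$ and every $s\in S_v$, and the same sets still witness arc
consistency.

On $D=\{0,1,2,3\}$, let $s\sqcap s=s\sqcup s=s$, $s\sqcap0=0$ and
$s\sqcup0=s$. Let both operations be commutative, and let both return $0$
on two distinct nonzero labels. A finite function is {\em $3$-submodular}
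if $f(x\sqcap y)+f(x\sqcup y)\le f(x)+f(y)$ for all $x,y$. The LP is
exact for such functions \cite{KTZ}.

\begin{theorem}\label{thm:stuck}
There is an instance with $3$-submodular costs, and an arc consistent
$\lambda$ for it, such that $\sum_a\min\theta_a^\lambda<\LP=\OPT$.
\end{theorem}

The theorem asserts that a trap exists. It does not say that any
particular initialization leads into it.

\begin{proof}
Let $h_j=\sum_{i=1}^j1/i$ and $n=3000$, so that $h_n>8$. For $x\in D^n$,
let $k$, $l$ and $m$ count the coordinates equal to $2$, equal to $3$,
and different from $1$, respectively. Define
\[
Q(x)=k(h_n-h_k)+l(h_m-1),\qquad f(x)=Q(x)+\sum_{i=1}^n u(x_i),
\]
where $u$ takes the values $0,5,-3,-3$ at the labels $0,1,2,3$. Changing
a coordinate of $x$ from $0$ to $s$ increases $f$ by $\Delta_s$, where
\[
\Delta_1=5-l/m,\qquad\Delta_2=h_n-h_k-4,\qquad\Delta_3=h_m-4 .
\]
None of these increases when another zero coordinate is given a nonzero
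label. Since $m\ge k+l+1$, we also have $\Delta_s+\Delta_t\ge0$ for
$s\ne t$. These two properties characterize $3$-submodular functions
\cite{WZ}.

Let $\pi$ be the permutation $(1\,2\,3)$. The instance has $n$ variables,
the three factors $f(\pi^jx)$ for $j=0,1,2$, and a zero unary factor at
each variable. We have $E(x)=E(\pi x)$ and
$x\sqcap\pi x=x\sqcup\pi x=0$. Hence $E(x)\ge E(0)=0$, and $\OPT=0$.

At every variable, give the $j$th large factor the message $u\circ\pi^j$,
and give the unary factor the message $(0,1,1,1)$. These sum to zero. The
large factors become $Q(\pi^jx)$, and each unary factor attains its
minimum $-1$ on $\{1,2,3\}$. Now $Q\ge0$. It vanishes at $(2,\ldots,2)$,
and at every tuple with one coordinate $3$ and all others $1$. So
$\lambda$ is arc consistent with $S_v=\{1,2,3\}$, and its bound is $-n$.
\end{proof}

\section{A Polynomial Message-passing Algorithm}\label{sec:algo}

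Until the end of Section \ref{sec:proof}, we fix an admissible family,
with fractional polymorphism $\omega$ of arity $p$. Constants in
$O(\cdot)$ depend only on $D$, $r$ and $\omega$. Let $N$ be an integer
that is at least $\sum_a|\dom\theta_a|$, and at least a sufficiently
large constant. Set
\[
q=|D|^r,\qquad \tau_j=N^{3(p+1)^j},\qquad B=\tau_q,\qquad\eta=B^{-3}.
\]
Note that $B\ge N^9$, and that $B$ is a fixed power of $N$.

\subsection{\AL: algorithm}

Each factor keeps a {\em working set} $T_a\subseteq\dom\theta_a$. Given
the messages and a barrier weight $\varepsilon>0$, it defines {\em
slacks} and {\em beliefs} by
\begin{equation}\label{eq:belief}
\sigma_a(y)=\frac{\theta_a^\lambda(y)-z_a}{\varepsilon},\qquad
\mu_a(y)=\frac1{\sigma_a(y)}\qquad(y\in T_a).
\end{equation}
Here $z_a$ is the unique number below $\min_{T_a}\theta_a^\lambda$ for
which the beliefs sum to one. We write
$L=\sum_a\min_{T_a}\theta^\lambda_a$.

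\medskip
\noindent{\bf \AL($\delta$)}
\smallskip\hrule\smallskip
\begin{itemize}
\item[(o)] Set $\lambda=0$, $T_a=\dom\theta_a$, $\varepsilon=W$ and
$U=\infty$.
\item[(i)] Each factor computes (\ref{eq:belief}) and sends $\mu_{av}$ to
each of its variables. Each variable replies with the average $\mu_v$. If
$L>\min\{U,NW\}$, stop and output $U$.
\item[(ii)] If $\|\rho(\mu)\|>\eta$, update all messages by
\[
\lambda_{av}\leftarrow\lambda_{av}+\frac{\varepsilon}{r}(\mu_v-\mu_{av}),
\]
and return to (i).
\item[(iii)] Each factor finds the least $j\ge0$ such that none of its
slacks lies in $(\tau_j,\tau_{j+1}]$. It deletes from $T_a$ every $y$
with $\sigma_a(y)>\tau_j$. If any factor deleted anything, return to (i).
\item[(iv)] Set $U\leftarrow\min\{U,L+2N\varepsilon\}$. If
$2N\varepsilon\le\delta$, stop and output $U$. Otherwise halve
$\varepsilon$ and return to (i).
\end{itemize}
\smallskip\hrule\medskip

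A {\em round} is one execution of (i), and a {\em phase} consists of the
rounds with a given $\varepsilon$. The only global information used is
$L$, $\|\rho(\mu)\|$, and whether a deletion occurred. A factor has at
most $q$ slacks, so $j\le q$ in (iii). Its least slack is at most $q$, so
$T_a$ never becomes empty.

\subsection{\AL: properties}

\begin{theorem}\label{thm:main}
For every admissible family there is a constant $c$ such that the
following holds. On any instance, and for any $\delta\in(0,1]$,
\AL$(\delta)$ stops within $N^c\log(2W/\delta)$ rounds, and its output
satisfies
\[
\LP\le U\le\OPT+\delta .
\]
If $\LP=\OPT<\infty$, then the algorithm stops in step (iv), and never
deletes a configuration used by a MAP assignment.
\end{theorem}

By Lemma \ref{lem:core}, the theorem applies to the core of every family
that is not NP-hard. Passing to the core preserves \OPT{} and cannot
lower \LP, so the same inequalities hold for the original instance.

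The difficulty is that the beliefs agree only to within $\eta$, which
does not depend on $W$ or $\delta$. In general, nearly consistent beliefs
say little about the LP. There are two separate reasons for this.

The first is small masses. Take Boolean variables with $x_0=x_0'=1$ and
$x_n=0$, and Horn clauses saying that $x_j\wedge x_j'$ implies each of
$x_{j+1}$ and $x_{j+1}'$. The LP is infeasible. Yet giving $x_j$ and
$x_j'$ probability $2^{j-n}$ of being $0$ leaves a disagreement of only
$O(2^{-n})$. This family is admissible, with the operation $\min$. Step
(iii) removes such masses.

The second is the equations themselves. The Boolean constraint
$y_1+y_2=y_3+y_4$, together with equality constraints, can force a
sequence of marginals to obey $t_{j+1}=(t_j+\frac13)/2$. The conditions
$t_0=\frac12$ and $t_n=\frac13$ are then inconsistent by an exponentially
small amount, while all masses stay bounded below. We show next that this
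cannot happen on supports closed under an idempotent cyclic operation.

\section{Direct Analysis of the Consistency Equations}\label{sec:repair}

Let $\varphi$ be an idempotent cyclic operation in the support of
$\omega$.

\begin{theorem}\label{thm:repair}
Let the nonempty sets $A_a\subseteq\dom\theta_a$ be closed under
$\varphi$. Suppose that, for each $v$, all $A_a$ with $a\ni v$ have the
same projection $S_v$ at $v$. Then for any distributions $\mu_a$ on
$A_a$, there are consistent signed measures $\tilde\mu_a$ on $A_a$, of
total mass one, such that
\[
\|\tilde\mu-\mu\|_1=O(N^2)\,\|\rho(\mu)\| .
\]
\end{theorem}

The proof uses a substitute for the Fourier transform, which we now
describe.

\subsection*{Decomposition along quotients}

In this section an {\em algebra} is a finite nonempty set $X$ with an
idempotent cyclic operation $\varphi$ of arity $p\ge2$. A {\em
congruence} is an equivalence relation $\alpha$ on $X$ that is preserved
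by $\varphi$. The quotient $X/\alpha$ is an algebra. By idempotence, so
is each class of $\alpha$. The equivalence relation $\alpha\vee\beta$
generated by two congruences is a congruence.

Let $F_\alpha\subseteq\R^X$ be the space of functions that are constant
on the classes of $\alpha$. Let $H(X)$ be the orthogonal complement in
$\R^X$ of the sum of the $F_\alpha$ over all congruences other than
equality. If $X$ has one element, this gives $H(X)=\R$. Finally, let
$H_\alpha\subseteq F_\alpha$ be the pullback of $H(X/\alpha)$ to $X$. The
congruences of $X/\alpha$ correspond to those of $X$ containing $\alpha$.
Therefore
\begin{equation}\label{eq:span}
F_\alpha=H_\alpha\oplus\sum_{\beta\supsetneq\alpha}F_\beta,
\qquad\text{and so}\qquad
F_\alpha=\sum_{\beta\supseteq\alpha}H_\beta .
\end{equation}

\begin{theorem}\label{thm:split}
For every algebra $X$, we have $\R^X=\bigoplus_\alpha H_\alpha$, where
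$\alpha$ ranges over all congruences.
\end{theorem}

The content of the theorem is that the sum is direct. For semilattices,
and for affine spaces over a prime field, this follows from the linear
independence of characters. We first use it to prove Theorem
\ref{thm:repair}, and then give its proof.

\begin{proof}[Proof of Theorem \ref{thm:repair}]
For a signed measure $\xi$ on an algebra $X$, let $\hat\xi(\alpha)$ be
obtained by pushing $\xi$ forward to $X/\alpha$ and projecting
orthogonally onto $H(X/\alpha)$. By Theorem \ref{thm:split}, the map
$\xi\mapsto\hat\xi$ is a linear bijection onto
$\bigoplus_\alpha H(X/\alpha)$. We apply it to the algebras $A_a$ and
$S_v$. Only finitely many of these can occur, so the maps and their
inverses have norm $O(1)$.

A congruence $\alpha$ of $S_v$ pulls back to a congruence $\alpha^a$ of
$A_a$. The projection induces an isomorphism
$A_a/\alpha^a\to S_v/\alpha$. A signed measure $\xi_a$ has marginal
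$\xi_v$ if and only if
\begin{equation}\label{eq:pair}
\hat\xi_a(\alpha^a)=\hat\xi_v(\alpha)\qquad\text{for every congruence
$\alpha$ of $S_v$},
\end{equation}
where the two sides are compared through this isomorphism.

Form a graph whose nodes are the pairs $(a,\beta)$ and $(v,\alpha)$,
where $\beta$ and $\alpha$ range over the congruences of $A_a$ and $S_v$.
Put in one edge for each equation (\ref{eq:pair}). There are $O(N)$
nodes. The coefficients of the measures $\mu_a$ and $\mu_v$ violate each
equation by $O(e)$, where $e=\|\rho(\mu)\|$.

In each connected component choose a root and a spanning tree. Use the
tree to identify all quotients in the component with the quotient $Y$ at
the root. Every coefficient is then within $O(Ne)$ of the coefficient
$h\in H(Y)$ at the root. Each edge outside the tree gives an automorphism
of $Y$, which moves $h$ by $O(Ne)$. These automorphisms act on $H(Y)$ by
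isometries, and generate a group of order at most $q!$. So every element
of this group moves $h$ by $O(Ne)$.

Replace all coefficients in the component by the average of $h$ over the
group. All equations now hold, and each coefficient has changed by
$O(Ne)$. The coefficients of the one-element quotients are the total
masses. They all equal one, and so are unchanged. Inverting the transform
and summing over the factors gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:split}]
The spaces span $\R^X$ by (\ref{eq:span}). We prove that the sum is
direct by induction on $|X|$. Suppose it is not. Choose an upward closed
set ${\cal C}$ of congruences, minimal under inclusion, such that
$\sum_{\alpha\in{\cal C}}H_\alpha$ is not direct. Let $\tilde F$ be the
formal direct sum of these spaces. Let $s:\tilde F\to\R^X$ add up the
components, and let $K\ne0$ be its kernel. Fix a nonzero
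$u=(u_\alpha)\in K$.

Let $\alpha_1,\ldots,\alpha_k$ be the minimal members of ${\cal C}$.
Removing any one of them leaves an upward closed set. Hence
\begin{equation}\label{eq:inj}
\text{for each $i$, the projection $K\to H_{\alpha_i}$ is injective.}
\end{equation}
If $k=1$, then (\ref{eq:span}) gives $u_{\alpha_1}=0$, contrary to
(\ref{eq:inj}). So $k\ge2$. For each $\alpha\in{\cal C}$, the congruences
containing $\alpha$ therefore form a proper subset of ${\cal C}$, and
$F_\alpha=\bigoplus_{\beta\supseteq\alpha}H_\beta$. We may thus regard
$F_\alpha$ as a subspace of $\tilde F$. These identifications respect the
inclusions among the $F_\alpha$. We reach a contradiction in four steps.

{\em Step 1: the congruence $\alpha_1\vee\cdots\vee\alpha_k$ has only one
class.} Suppose it has more. The function
$w=\sum_{\beta\supseteq\alpha_1}u_\beta$ on $X$ lies in $F_{\alpha_1}$.
Since $s(u)=0$, it also lies in $\sum_{i>1}F_{\alpha_i}$. Each class $Y$
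of the congruence is a smaller algebra, so the theorem holds for $Y$. The
spaces $F_{\alpha_i|Y}$ are then sums of summands from a single direct
decomposition, and intersection distributes over their sums. Thus
\[
w|_Y\in\sum_{i>1}\left(F_{\alpha_1|Y}\cap F_{\alpha_i|Y}\right).
\]
Putting the classes together gives
$w\in\sum_{i>1}F_{\alpha_1\vee\alpha_i}$. Each $\alpha_1\vee\alpha_i$
strictly contains $\alpha_1$. So (\ref{eq:span}) gives $u_{\alpha_1}=0$,
contrary to (\ref{eq:inj}).

{\em Step 2: freezing all arguments but one.} For $y\in X^{p-1}$, the map
$x\mapsto\varphi(x,y)$ preserves every congruence. Composition with it
therefore defines a linear operator $R_y$ on $\tilde F$, which preserves
$K$ and each $F_\alpha$. The $H_{\alpha_i}$ component of $R_yu$ comes
only from $u_{\alpha_i}(\varphi(\cdot,y))$. It is unchanged when an entry
of $y$ moves within its $\alpha_i$-class. By (\ref{eq:inj}), the whole of
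$R_yu$ is unchanged. This holds for every $i$. By Step 1, the element
$b=R_yu\in K$ is independent of $y$.

{\em Step 3: freeing all arguments.} The function $u_\alpha\circ\varphi$
on $X^p$ belongs to $F_\alpha^{\otimes p}$. In $\tilde F^{\otimes p}$,
define
\[
P=\sum_{\alpha\in{\cal C}}u_\alpha\circ\varphi\;-\;
\sum_{j=1}^p1\otimes\cdots\otimes b\otimes\cdots\otimes1 ,
\]
where $b$ occupies slot $j$ and $1$ is the constant function. We claim
that $P=0$.

For a nonempty set $J$ of slots, let $P_J$ be obtained by applying $s$ in
all slots outside $J$. We show $P_J=0$ by induction on $|J|$. For $|J|=1$
this follows from Step 2, the cyclicity of $\varphi$, and $s(b)=0$.

Let $|J|\ge2$. By induction, applying $s$ in any slot of $J$ annihilates
$P_J$. So $P_J$ lies in the tensor product having $K$ in each slot of $J$
and $\R^X$ in the others. Project one slot of $J$ onto $H_{\alpha_1}$,
and another onto $H_{\alpha_2}$. By (\ref{eq:inj}), this map is injective
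on that tensor product. But it annihilates every term in the definition
of $P$: no $F_\alpha$ with $\alpha\in{\cal C}$ contains both summands,
and $1$ has a component in neither. Hence $P_J=0$. Taking $J$ to be the
set of all slots proves the claim.

{\em Step 4: restricting to the diagonal.} The space
$\sum_{\alpha\in{\cal C}}F_\alpha^{\otimes p}$ is the direct sum of those
$H_{\beta_1}\otimes\cdots\otimes H_{\beta_p}$ for which
$\beta=\bigcap_j\beta_j$ belongs to ${\cal C}$. Map each such summand to
$F_\beta\subseteq\tilde F$ by pointwise multiplication. On each
$F_\alpha^{\otimes p}$, the resulting linear map is restriction to the
diagonal. By idempotence it sends $u_\alpha\circ\varphi$ to $u_\alpha$.
Applying it to $P=0$ gives $u=pb$, that is,
\[
R_yu=u/p .
\]
The vectors $R_y^ju$ are therefore all distinct. However, $R_y$ is
induced by a self-map of the finite set $X$, so it has only finitely many
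distinct powers. This is the desired contradiction.
\end{proof}

\section{Convergence and Correctness}\label{sec:proof}

Call a set of configurations {\em closed} if it is closed under every
operation in the support of $\omega$. By (\ref{eq:fpol}), the initial
working sets are closed. Let $Z=\sum_az_a$. The least slack of factor $a$
lies between $1$ and $|T_a|$, so
\begin{equation}\label{eq:ZL}
Z\le L\le Z+N\varepsilon .
\end{equation}
For any distributions $\xi_a$ on $T_a$ we have
\begin{equation}\label{eq:cost}
\sum_a\ip{\theta_a^\lambda}{\xi_a}=Z+\varepsilon\sum_a\ip{\sigma_a}{\xi_a},
\qquad\text{and for the beliefs,}\quad\sum_a\ip{\sigma_a}{\mu_a}\le N .
\end{equation}
Let $\lambda^0$ denote the messages at the start of the current phase. We
state three lemmas, deduce the main theorem, and then prove the lemmas.

\begin{lemma}\label{lem:progress}
A phase has $O(N^2/\eta^2)$ rounds. In every round that does not stop in
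step (i),
\[
\|\lambda-\lambda^0\|\le2N^2\varepsilon/\eta
\qquad\text{and}\qquad
\min\{U,NW\}-Z\le2N^2\varepsilon .
\]
\end{lemma}

\begin{lemma}\label{lem:interior}
Suppose step (iv) is reached with closed working sets. Then these sets
satisfy the hypotheses of Theorem \ref{thm:repair}. Further, they support
an LP solution $\pi$ of cost at most $L+2N\varepsilon$, with
$\pi_a(y)\ge1/(2B)$ for all $y\in T_a$.
\end{lemma}

\begin{lemma}\label{lem:closed}
The working sets are closed at all times.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
There are $O(\log(NW/\delta))$ phases, so Lemma \ref{lem:progress} gives
the bound on the number of rounds. Lemmas \ref{lem:interior} and
\ref{lem:closed} show that $U\ge\LP$ at all times.

The inequality $U\le\OPT+\delta$ is clear if $\OPT=\infty$, or if the
output is less than \OPT. Otherwise $\OPT\le\min\{U,NW\}$ throughout the
run. Note that this is the case when $\LP=\OPT<\infty$. Let $x$ be a MAP
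assignment. As long as $x_a\in T_a$ for all $a$, we have $L\le\OPT$, so
the algorithm does not stop in (i). Also, by (\ref{eq:cost}) and Lemma
\ref{lem:progress},
\[
\sigma_a(x_a)\le(\OPT-Z)/\varepsilon\le2N^2<\tau_0 .
\]
Hence no $x_a$ is ever deleted. The algorithm stops in (iv), with
$U\le L+2N\varepsilon\le\OPT+\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:progress}]
Consider the barrier function
\[
\Phi=\sum_a\max_{z}\Big\{z+\varepsilon\sum_{y\in T_a}
\log\frac{\theta_a^\lambda(y)-z}{\varepsilon}\Big\}
=Z+\varepsilon\sum_a\sum_{y\in T_a}\log\sigma_a(y).
\]
Up to a constant, its $a$th term is the minimum of
$\ip{\theta_a^\lambda}{\xi}-\varepsilon\sum_y\log\xi(y)$ over
distributions $\xi$ on $T_a$, and this minimum is attained at $\mu_a$.
The function $-\sum_y\log\xi(y)$ is $1$-strongly convex on the simplex in
the $\ell_1$ norm. A change of Euclidean length $t$ in the messages of
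factor $a$ changes each value of $\theta_a^\lambda$ by at most
$\sqrt r\,t$. So on the space of messages, $\Phi$ has gradient
$\rho(\mu)$, and this gradient is $(r/\varepsilon)$-Lipschitz.

Each update in (ii) thus raises $\Phi$ by at least
$\varepsilon\|\rho\|^2/(2r)$, and moves $\lambda$ by
$\varepsilon\|\rho\|/r$, where $\|\rho\|>\eta$. Let $g\varepsilon$ be the
total gain from these updates so far in the phase. There have been at
most $2rg/\eta^2$ updates, and their total length is at most
$2g\varepsilon/\eta$.

Let $Z^0$ be the value of $Z$ at the end of the previous phase; in the
first phase put $Z^0=-N\varepsilon$. At the start of the phase
$\Phi\ge Z^0$. To see this, take $z$ to be the previous $z_a$, or
$z=-\varepsilon$ in the first phase. By (\ref{eq:ZL}) and step (iv), or
directly in the first phase,
\begin{equation}\label{eq:cap}
\min\{U,NW\}\le Z^0+6N\varepsilon .
\end{equation}

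At the start of the phase, the values of $\theta_a^{\lambda^0}$ on $T_a$
differ by at most $2B\varepsilon$. Hence every slack seen so far in the
phase is at most $\bar\sigma=3B+4rg/\eta$. Deleting $y$ lowers $\Phi$ by
at most $\varepsilon\log\sigma_a(y)$. The deleted and the remaining
configurations together number at most $N$. Therefore
\begin{equation}\label{eq:Zlow}
Z\ge Z^0+g\varepsilon-N\varepsilon\log\bar\sigma .
\end{equation}
If the round does not stop in (i), then $Z\le L\le\min\{U,NW\}$. With
(\ref{eq:cap}) and (\ref{eq:Zlow}), this gives
\[
g\le6N+N\log(3B+4rB^3g).
\]
Since $\log B=O(\log N)$, both $g$ and $N\log\bar\sigma$ are
$O(N\log N)$, and hence at most $N^2$. The two stated inequalities
follow. So does the bound on the number of rounds, since at most $N$
rounds end in a deletion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:interior}]
Nothing was deleted in (iii), so all slacks are at most $B$, and all
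beliefs are at least $1/B$. Two marginals at the same variable differ by
at most $2\eta<1/B$ in each entry. They thus have the same support, and
Theorem \ref{thm:repair} applies. It gives a consistent $\pi$ with
$\|\pi-\mu\|_1=O(N^2\eta)\le1/(2B)$. Hence $\pi_a(y)\ge1/(2B)$ on $T_a$.
By (\ref{eq:cost}), the cost of $\pi$ is at most
$Z+N\varepsilon+\varepsilon/2\le L+2N\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:closed}]
For a distribution $\xi$, let $\omega[\xi]$ be the law of
$\psi(y^1,\ldots,y^p)$, where $\psi\sim\omega$ and
$y^1,\ldots,y^p\sim\xi$ are independent. This map commutes with taking
marginals, and is $p$-Lipschitz in the $\ell_1$ norm. By (\ref{eq:fpol}),
it does not increase $\ip{\theta_a}{\xi}$. We apply it to collections
factor by factor.

Consider an execution of (iii), and assume that the working sets have
been closed so far. Then $\nu=\omega[\mu]$ is supported on the working
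sets. Its marginal $\nu_{av}=\omega[\mu_{av}]$ is within
$O(\|\rho_{av}(\mu)\|)$ of $\omega[\mu_v]$, so $\|\rho(\nu)\|=O(\eta)$.
Write $C(\xi)=\sum_a\ip{\theta_a^{\lambda^0}}{\xi_a}$. We first show that
\begin{equation}\label{eq:C}
C(\nu)\le C(\mu)+\varepsilon .
\end{equation}

In the first phase this is immediate, since $\lambda^0=0$. In a later
phase, let $A_a\supseteq T_a$ be the working sets at the end of the
previous phase. Let $\pi$ be the LP solution on them given by Lemma
\ref{lem:interior}. Theorem \ref{thm:repair} gives a consistent signed
$\tilde\mu$ on the sets $A_a$ with
$\|\tilde\mu-\mu\|_1\le\kappa$, where $\kappa=O(N^2\eta)$. Then
\[
\mu'=(1-2B\kappa)\,\tilde\mu+2B\kappa\,\pi
\]
is nonnegative, and $\|\mu'-\mu\|_1=O(N^3B\eta)$. Both $\mu'$ and
$\omega[\mu']$ are LP solutions supported on the sets $A_a$. On LP
solutions $C$ equals the true cost, so $C(\omega[\mu'])\le C(\mu')$. The
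values of $\theta_a^{\lambda^0}$ on $A_a$ differ by at most
$2B\varepsilon$. Replacing $\mu'$ by $\mu$ therefore changes each side by
$O(N^3B^2\eta\,\varepsilon)=O(N^3\varepsilon/B)$. This proves
(\ref{eq:C}).

We now pass to the current messages. For any collection $\xi$,
\[
\sum_a\ip{\theta_a^\lambda}{\xi_a}-C(\xi)=\ip{\lambda-\lambda^0}{\rho(\xi)} .
\]
For $\xi=\mu$ and $\xi=\nu$, Lemma \ref{lem:progress} bounds the right
side by $O(N^2\varepsilon)$ in absolute value. The factors $\eta$ and
$1/\eta$ cancel here, so this bound does not involve $B$. Combining it
with (\ref{eq:cost}) and (\ref{eq:C}), we obtain
\[
\sum_a\ip{\sigma_a}{\nu_a}=O(N^2).
\]

All terms of this sum are nonnegative. Let $y=\psi(y^1,\ldots,y^p)$, with
$\psi$ in the support of $\omega$ and $y^1,\ldots,y^p\in T_a$. Then
$\nu_a(y)\ge\omega(\psi)/\prod_i\sigma_a(y^i)$. Since $N$ is large,
\[
\sigma_a(y)\le N^3\prod_{i=1}^p\sigma_a(y^i).
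\]
Let $j$ be the index chosen by factor $a$ in (iii). If all the $y^i$ are
kept, then $\sigma_a(y)\le N^3\tau_j^p\le\tau_{j+1}$. No slack of $a$
lies in $(\tau_j,\tau_{j+1}]$, so $\sigma_a(y)\le\tau_j$, and $y$ is kept
too. Thus the new working sets are closed.
\end{proof}

\noindent{\bf Remark.} Exact real arithmetic is not needed. For rational
messages, $L$ is rational. A slack can be compared exactly with a
threshold, by evaluating the monotone function that defines $z_a$ at a
rational point. In step (ii) it suffices to use beliefs computed to
$O(\log N)$ bits, so that the computed disagreement $\tilde\rho$ is
within $\eta/4$ of $\rho(\mu)$. Each update then gains at least
$\varepsilon\|\tilde\rho\|^2/(4r)$, and step (iii) is reached only when
$\|\rho(\mu)\|\le2\eta$. Only the constants above change. Each message
has $O(\log(NW/\delta))$ bits, and the algorithm runs in polynomial time.

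\section{Exact MAP Estimation, and the MWIS Problem}\label{sec:exact}

\begin{corollary}\label{cor:exact}
Let $\Gamma$ be a fixed family for which the LP is exact. With labels
restricted to a core, $O(|V|)$ runs of \AL$(\frac12)$ find a MAP
assignment of any feasible instance, in polynomial total time. In
particular, for every finite-valued family, either this holds or MAP
estimation is NP-hard.
\end{corollary}

\begin{proof}
The LP remains exact on the core. By Lemma \ref{lem:exact}, the
restricted family has symmetric fractional polymorphisms of all arities.
We recall the standard argument that makes them idempotent. The maps
$s\mapsto\psi(s,\ldots,s)$ form a unary fractional polymorphism, so they
are permutations. They define a doubly stochastic Markov chain on
$\dom f$, under which the expected value of $f$ does not increase. Hence
$f$ is constant on each communicating class, and each permutation
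preserves $f$. Composing $\psi$ with the inverse of its permutation now
makes it idempotent, and leaves (\ref{eq:fpol}) intact.

Idempotent operations preserve the constraints $x_v=s$. So the family
obtained by adding these constraints is admissible, and the LP is exact
for it. On each of its instances, Theorem \ref{thm:main} gives
$\OPT=\lfloor U\rfloor$, or $U=\infty$ if the instance is infeasible. We
fix the variables one at a time, each time choosing a label that leaves
\OPT{} unchanged. The last assertion follows from Lemma \ref{lem:exact}.
\end{proof}

Finally, we return to the MWIS problem on a graph $G$ with positive
integer weights. It has the unary costs $w_v(1-x_v)$, and a hard
constraint $x_u+x_v\le1$ on each edge. Let $G'$ be the bipartite double
cover of $G$. When \AL{} runs on $G'$, it treats the two copies of each
node and edge identically, so the run can be carried out on $G$ itself.

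\begin{corollary}\label{cor:mwis}
For any graph $G$, run \AL$(1/B)$ on $G'$, with $p=2$. After a polynomial
number of rounds, the labels remaining at a node are exactly those that
have positive mass in some LP optimum for $G$. In particular, if the LP
has a unique optimum and it is integral, the remaining labels form the
MWIS.
\end{corollary}

Recovery under this last condition was anticipated in \cite{SSW} for the
algorithm given there. The corollary establishes it, in polynomial time,
for our variant.

\begin{proof}
Exchange the names of the two labels on one side of $G'$. This does not
affect the algorithm, and turns the edge constraints into implications.
We may then take $\omega$ to be uniform on $\{\min,\max\}$. The LP of a
bipartite graph is integral, so by Theorem \ref{thm:main} every MWIS of
$G'$ survives.

Conversely, every assignment within the final working sets has cost at
most $Z+NB\varepsilon<\OPT+1$, and so is optimal. Each working set is a
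sublattice of $\{0,1\}$ or $\{0,1\}^2$. It is therefore defined by
implications and fixed values. Threshold the marginals of the solution
$\pi$ of Lemma \ref{lem:interior} at a common level in $(0,1)$. This
gives an assignment within the working sets, and every remaining label is
used at some level.

The remaining labels are thus those used by the optimal independent sets
of $G'$. Averaging such a set over the two copies of each node gives an
LP optimum for $G$. In the other direction, an LP optimum for $G$ lifts
to a convex combination of such sets.
\end{proof}

\section{Discussion}

For a fixed family of finite costs, barrier message-passing with local
elimination solves MAP estimation in polynomial time unless the problem
is NP-hard. With hard constraints, it matches the LP bound on every
family that is not NP-hard. The proof does not use the fact that all
variables share one label set. It therefore applies also when the
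variables are small clusters of the original ones, with the operations
acting coordinatewise. This covers the fixed levels of the Sherali--Adams
hierarchy studied in \cite{TZ2}.

The result is not a practical running-time bound. Our exponent grows like
$(p+1)^q$, because the gap in step (iii) must accommodate a product of
$p$ slacks. We do not know whether an exponent independent of the family
is possible. We also do not know whether, for finite costs, the
elimination step can be omitted.

\begin{thebibliography}{99}

\bibitem{SSW} S.~Sanghavi, D.~Shah and A.~Willsky, ``Message-passing for
maximum weight independent set,'' arXiv:0807.5091, 2008.

\bibitem{Wer} T.~Werner, ``A linear programming approach to max-sum
problem: a review,'' {\em IEEE Trans. PAMI}, 2007.

\bibitem{Kol} V.~Kolmogorov, ``Convergent tree-reweighted message passing
for energy minimization,'' {\em IEEE Trans. PAMI}, 2006.

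\bibitem{GJ} A.~Globerson and T.~Jaakkola, ``Fixing max-product:
convergent message passing algorithms for MAP LP-relaxations,'' {\em
NIPS}, 2007.

\bibitem{VW} V.~Vor\'a\v{c}ek and T.~Werner, ``Convergence of some convex
message passing algorithms to a fixed point,'' {\em ICML}, 2024.

\bibitem{KW} V.~Kolmogorov and M.~Wainwright, ``On the optimality of
tree-reweighted max-product message-passing,'' {\em UAI}, 2005.

\bibitem{VAC} M.~Cooper, S.~de Givry, M.~S\'anchez, T.~Schiex,
M.~Zytnicki and T.~Werner, ``Soft arc consistency revisited,'' {\em
Artificial Intelligence}, 2010.

\bibitem{DW} T.~Dlask and T.~Werner, ``A class of linear programs
solvable by coordinate-wise minimization,'' {\em LION}, 2020.

\bibitem{MJG} O.~Meshi, T.~Jaakkola and A.~Globerson, ``Convergence rate
analysis of MAP coordinate minimization algorithms,'' {\em NIPS}, 2012.

\bibitem{LPBJ} J.~Lee, A.~Pacchiano, P.~Bartlett and M.~Jordan,
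``Accelerated message passing for entropy-regularized MAP inference,''
{\em ICML}, 2020.

\bibitem{PW} D.~Pr\r{u}\v{s}a and T.~Werner, ``Universality of the local
marginal polytope,'' {\em CVPR}, 2013.

\bibitem{TZ} J.~Thapper and S.~\v{Z}ivn\'y, ``The complexity of
finite-valued CSPs,'' {\em J. ACM}, 2016.

\bibitem{KO} M.~Kozik and J.~Ochremiak, ``Algebraic properties of valued
constraint satisfaction problem,'' {\em ICALP}, 2015.

\bibitem{KKR} V.~Kolmogorov, A.~Krokhin and M.~Rol\'{\i}nek, ``The
complexity of general-valued CSPs,'' {\em SIAM J. Comput.}, 2017.

\bibitem{KTZ} V.~Kolmogorov, J.~Thapper and S.~\v{Z}ivn\'y, ``The power
of linear programming for general-valued CSPs,'' {\em SIAM J. Comput.},
2015.

\bibitem{Tar} \'E.~Tardos, ``A strongly polynomial algorithm to solve
combinatorial linear programs,'' {\em Operations Research}, 1986.

\bibitem{CHTV} R.~Cole, C.~Hertrich, Y.~Tao and L.~V\'egh, ``A first
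order method for linear programming parameterized by circuit imbalance,''
{\em IPCO}, 2024.

\bibitem{BD} S.~Butti and V.~Dalmau, ``The complexity of the distributed
constraint satisfaction problem,'' {\em STACS}, 2021.

\bibitem{BB} L.~Barto and S.~Butti, ``Weisfeiler--Leman invariant promise
valued CSPs,'' {\em CP}, 2022.

\bibitem{Tay} W.~Taylor, ``Varieties obeying homotopy laws,'' {\em Canad.
J. Math.}, 1977.

\bibitem{BK} L.~Barto and M.~Kozik, ``Absorbing subalgebras, cyclic
terms, and the constraint satisfaction problem,'' {\em Log. Methods
Comput. Sci.}, 2012.

\bibitem{WZ} J.~Ward and S.~\v{Z}ivn\'y, ``Maximizing $k$-submodular
functions and beyond,'' {\em ACM Trans. Algorithms}, 2016.

\bibitem{TZ2} J.~Thapper and S.~\v{Z}ivn\'y, ``The power of
Sherali--Adams relaxations for general-valued CSPs,'' {\em SIAM J.
Comput.}, 2017.

\end{thebibliography}

\end{document}
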